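# MULTIPLE COMPARISONS WITHOUT A FIRST-ORDER MULTIPLICITY PENALTY IN MARKOV DECISION PROCESS SIMULATORS OF BOUNDED VARIATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A simulated Markov decision process (MDP) can identify the actions that perform about as well as those of a given policy. Marrero (2022) does so with asymptotic intervals of width of order $N^{-1/2}$, for one state and epoch at a time. This paper treats the same finite-horizon model, assuming known reward bounds and that the analyst chooses the disturbance passed to the simulator. With $N$ calls per state, action, and epoch, a new procedure covers all comparisons and the values of all deterministic Markov policies, jointly and in finite samples, with probability at least $1-\alpha$. The expected half-widths of the comparisons are $o(N^{-1/2})$ in every fixed model. If the simulator has bounded variation in its disturbance, each half-width is asymptotically within any prescribed factor greater than one of $\Lambda\log(1/\alpha)/N$, where $\Lambda$ is an explicit constant of the comparison. A matching lower bound holds for adaptive procedures that are valid on this class, even if they make only one comparison. For inverse-transform simulators with a fixed horizon and boundedly many successor states, the constant is attained exactly and uniformly over as many as $\exp(N^{1/5})$ state-action-epoch triples.

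## 1 INTRODUCTION

Users of a Markov decision process (MDP) model often arrive with a policy in mind, such as a clinical guideline. They may want to know which other actions would do equally well. Marrero (2022) answers this question by simulation and multiple comparisons with a control (MCC), building on Marrero et al. (2021). Its main theorem concerns one state and one decision epoch and holds as the number $N$ of replications tends to infinity. Its intervals have width of order $N^{-1/2}$, with a critical value that grows with the number of actions.

Set-valued recommendations have also been studied by Fard and Pineau (2011), Ertefaie et al. (2016), and Tang et al. (2020). Song and Marrero (2026) certify such sets over a prescribed family of models. They observe that the comparisons of Marrero (2022) do not account for repeated departures from the policy. Statistical inference for MDP values includes bootstrap methods (Hao et al. 2021; Su et al. 2026; Wang et al. 2026) and finite-sample confidence regions (Khamaru et al. 2022). These methods observe random transitions and work at the square-root rate.

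The model of Marrero (2022) offers more than random transitions. Rewards and next states are functions of a disturbance $\omega\in[0,1]$, which the analyst generates. Placing disturbances carefully is known to improve point estimates, in integration (Haber 1966; Novak 1992; Carpentier and Munos 2012) and in policy evaluation (Arnold et al. 2022). Guaranteed intervals are harder to obtain when the regularity of the simulator is unknown. The closest work I know is that of Jain et al. (2026) on a single bounded integral. Their replicated quasi-Monte Carlo intervals have width of order $N^{-2/3}$ in the bounded-variation regime. This paper shows that, for simulators of bounded variation, all the comparisons of an MDP can be certified together as precisely, to first order, as any one of them can be certified alone.

### 1.1 Contributions

All results assume known reward bounds and freedom to choose $\omega$.

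1. **Finite-sample coverage of all comparisons and all policies.** One event of probability at least $1-\alpha$ covers every state, action, and epoch. It also covers every deterministic Markov policy, including those formed from the reported sets (Theorem 1).
2. **A faster rate in every model.** The expected half-widths of the comparisons are $o(N^{-1/2})$ in each fixed model. Under bounded variation they obey an explicit $O(1/N)$ bound (Theorem 1).
3. **A sharp constant with no multiplicity factor.** Under bounded variation, the half-width of comparison $i$ approaches $\Lambda_i\log(1/\alpha)/N$, up to a factor that can be made arbitrarily close to one. For inverse-transform simulators with a fixed horizon and boundedly many successors, this factor can be removed, even as the model grows (Theorem 2).
4. **A matching lower bound in each model.** No procedure that is valid for all simulators of bounded variation improves this constant, even for one comparison (Theorem 3).

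Several tools are borrowed. Paired stratified sampling goes back to Haber (1966), and adaptive refinement appears in Novak (1992). Lemma 1 is a form of the simulation lemma (Kearns and Singh 2002). The exponential inequality behind Proposition 2 is due to Fan et al. (2015) and is used for betting intervals by Waudby-Smith and Ramdas (2024). Sampling in proportion to the largest possible error is familiar in auditing (Aslam et al. 2008). The scale $\log(1/\alpha)/N$ is that of the rule of three (Hanley and Lippman-Hand 1983). The new steps are to pool the Bellman residuals of the whole model in one test and to identify the optimal constant of each comparison.

### 1.2 Organization of the Paper

Section 2 sets up the model. Section 3 gives the policy evaluation algorithm, and Section 4 gives the comparison procedure and the main theorems. Section 5 works through an example, and Section 6 concludes. The proofs are in Appendix A.

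## 2 OVERVIEW AND BACKGROUND

The procedure spends a small share of its budget on a step-function copy of the simulator, in which any policy can be evaluated exactly. It spends the rest auditing that copy against the simulator.

### 2.1 Markov Decision Process Models

The notation is as follows.

- There are $S$ states, $A$ actions, periods $t=1,\dots,T$, and a discount factor $\gamma\in(0,1]$. Period $T$ has one dummy action and a constant next state.
- A *cell* is a triple $c=(t,s,a)$, with period $t(c)=t$. There are $M=(T-1)SA+S$ cells.
- A *call* to cell $c$ at $\omega\in[0,1]$ returns a reward and a next state, $X_c(\omega)=(r_c(\omega),f_c(\omega))$. The map $X_c$ is measurable and unknown. The MDP is generated by independent uniform disturbances.
- Rewards in period $t$ lie in $[0,R_t]$, where $R_t>0$ is known. Put $\kappa_t=\sum_{u=t}^T\gamma^{u-t}R_u$ and $\kappa_{T+1}=0$.
- For a function $v$ of the state, $y_c(\omega;v)=r_c(\omega)+\gamma v(f_c(\omega))$.

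Policies are deterministic and Markov. The values of a policy $\mu$ satisfy $V^\mu_{T+1}=0$ and
$$Q^\mu_c=\int_0^1y_c(\omega;V^\mu_{t(c)+1})\,d\omega,\qquad V^\mu_t(s)=Q^\mu_{(t,s,\mu_t(s))}.$$
The superscript is dropped for the policy of interest $\pi$.

The distance between two outputs of a cell in period $t$ is
$$\delta\big((r,s),(r',s')\big)=\max\{|r-r'|/R_t,\ \mathbf 1(s\ne s')\}\le1 .$$
For $v\in[0,\kappa_{t+1}]^S$, it follows that
$$|y_c(\omega;v)-y_c(\omega';v)|\le\kappa_t\,\delta(X_c(\omega),X_c(\omega')).\tag{1}$$

**Definition 1** A model has *variation at most $\nu$* if $\sum_j\delta(X_c(\omega_{j-1}),X_c(\omega_j))\le\nu$ for every cell and every increasing sequence in $[0,1]$. It has *bounded variation* if this holds for some finite $\nu\ge1$. It is *ordered* if, in every cell, each next state is produced on an interval of disturbances on which the reward is monotone.

Inverse-transform sampling of the next state, and then of the reward, gives an ordered simulator. An ordered model with at most $m$ successors per cell has variation at most $2m-1$. The procedure is told neither $\nu$ nor whether the model is ordered.

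### 2.2 Multiple Comparisons with a Control

A *comparison* is a triple $i=(t,s,a)$ with $t<T$ and $a\neq\pi_t(s)$. Its parameter is
$$\Delta_i=Q_{(t,s,\pi_t(s))}-Q_{(t,s,a)}.$$
Whenever $i$ appears, $t$ denotes its epoch.

Errors in later values must enter an interval for $\Delta_i$. To see why, take $T=2$, $\gamma=1$, and two actions that lead to different states. Let the first-period rewards be $\theta$ times a fair Bernoulli variable, and let the terminal rewards be fair Bernoulli variables. Under independent sampling, the estimated difference has variance $(1+\theta^2)/(2N)$. If all batches share one estimate of the terminal values, as the recursion in Marrero (2022) suggests, they detect only the part $\theta^2/(2N)$. The limiting coverage then tends to zero as $\theta\downarrow0$.

The following weights track such errors. Let $D^\mu(c',c)$ be $\gamma^{t(c)-t(c')}$ times the probability of passing through $c$ when starting in $c'$ and following $\mu$ afterward. It is zero if $t(c)<t(c')$. Put
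$$w_{ic}=D((t,s,\pi_t(s)),c)-D((t,s,a),c).$$
For $u\ge t$,
$$\max_{t(c)=u}|w_{ic}|\le\gamma^{u-t},\qquad\sum_{t(c)=u}|w_{ic}|\le2\gamma^{u-t},\qquad\gamma^{u-t}\kappa_u\le\kappa_t.\tag{2}$$

For a cell in period $u$, let $\underline y_u=\gamma\min V_{u+1}$ and $\overline y_u=R_u+\gamma\max V_{u+1}$. Define
$$b_c(\omega)=\max\{\overline y_u-y_c(\omega;V_{u+1}),\ y_c(\omega;V_{u+1})-\underline y_u\},$$
$$\rho_c=\int_0^1b_c(\omega)\,d\omega,\qquad\Lambda_i=\max_c|w_{ic}|\rho_c.\tag{3}$$
Thus $b_c(\omega)$ is the most that a different output at $\omega$ could change $y_c$. It lies between $(\overline y_u-\underline y_u)/2$ and $\overline y_u-\underline y_u$. Therefore $R_u/2\le b_c\le\kappa_u$ and $R_t/2\le\Lambda_i\le\kappa_t$.

### 2.3 Sets of Similar-Performing Actions

**Definition 2** Given estimates $\hat\Delta_i$ and half-widths $h_i$, the set of similar-performing actions is
$$\Pi_t(s)=\{\pi_t(s)\}\cup\{a\ne\pi_t(s):|\hat\Delta_{(t,s,a)}|\le h_{(t,s,a)}\}.$$

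If every interval $\hat\Delta_i\pm h_i$ covers its parameter, these sets contain every action tied with the control. Every action they contain has $|\Delta_i|\le2h_i$.

## 3 STRATIFIED POLICY EVALUATION

Fix $\alpha\in(0,1)$, a tuning parameter $\varepsilon\in(0,1/2]$, and a budget of $N\ge7/\varepsilon$ calls per cell. Set
$$k=\lfloor\varepsilon N/7\rfloor,\quad\ell=\lfloor\sqrt k\rfloor,\quad n=N-7k,\quad\tau=k^{-1/8},\quad L=\log\frac{5M^2}{\varepsilon\alpha},\quad\eta=\sqrt{TL/k}.$$

**Step 1 (stratify).** In each cell, divide $[0,1]$ into $k$ equal intervals and call the simulator at their endpoints. The *endpoint distance* of an interval is the $\delta$-distance between the outputs at its two ends. Perform $\ell$ rounds of refinement. In each round, bisect the $\ell$ intervals with the largest endpoint distance and call their midpoints. Break ties by a fixed rule. The result is a deterministic partition into at most $2k$ strata $I_{cj}$, each of length at most $1/k$.

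**Step 2 (evaluate).** Call the simulator at two independent uniform points $\omega_{cj},\omega'_{cj}$ in each stratum, independently across strata and cells. Define the *step model* by $\hat X_c(\omega)=X_c(\omega_{cj})$ for $\omega\in I_{cj}$. Hats on $r,f,y,Q,V,\Delta,w,b$, and $\rho$ denote quantities computed exactly in the step model.

These two steps use at most $7k$ calls per cell. The second point in each stratum yields a first half-width $h_t^0$:
$$\hat\theta_c=\sum_j|I_{cj}|^2\,\delta\big(X_c(\omega_{cj}),X_c(\omega'_{cj})\big)^2,\qquad W_t=2\sum_{u=t}^T\gamma^{2(u-t)}\kappa_u^2\max_{t(c)=u}\hat\theta_c,$$
$$h^0_t=\sqrt{2W_tL}+2\kappa_tL/k .$$

**Proposition 1** With probability at least $1-\varepsilon\alpha$, the bounds $|\hat\Delta_i-\Delta_i|\le h_t^0$ and $|\hat w_{ic}-w_{ic}|\le\eta$ hold for all $i$ and $c$.

This bound pays for multiplicity through $L$. The next section removes that cost.

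## 4 AUDITED MULTIPLE COMPARISONS WITH A CONTROL

**Step 3 (audit).** In each cell, call the simulator at $n$ points $\zeta_{c1},\dots,\zeta_{cn}$ drawn from the step density $p_c=\hat b_c/\hat\rho_c$. Given Step 2, all these points are independent. Note that $1/2\le p_c\le2$. Let $J_c$ count the points at which $f_c\ne\hat f_c$, and put
$$Z_{cm}=\frac{r_c(\zeta_{cm})-\hat r_c(\zeta_{cm})}{\hat b_c(\zeta_{cm})}\,\mathbf 1\big(f_c(\zeta_{cm})=\hat f_c(\zeta_{cm})\big),$$
$$U_c=\Big|\sum_mZ_{cm}\Big|+J_c+2\log(1/\varepsilon)\Big(\sum_mZ_{cm}^2+J_c\Big).$$
Pool the cells through
$$G=\frac1{1-\varepsilon}\log\frac1{(1-\varepsilon)\alpha}+\sum_c(U_c-\tau)_+ .$$
With $\hat\Lambda_i=\max_c(|\hat w_{ic}|+\eta)\hat\rho_c$, report
$$h_i=\min\Big\{h_t^0,\ \frac{\hat\Lambda_iG+2T\kappa_t\tau}{n}\Big\},\qquad H_t=\frac{2\kappa_t(G+T\tau)}{n}.\tag{4}$$

The reason for pooling is simple. Discrepancies of total probability $x/n$ escape the audit with probability at most $e^{-x}$, however they are distributed among the cells. One test can therefore bound their total.

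### 4.1 Analysis of the Audited Procedure

Define the residuals
$$e_c(v)=\int_0^1\big[y_c(\omega;v)-\hat y_c(\omega;v)\big]\,d\omega .$$
For a cell in period $u$, let
$$\xi_c=\max\Big\{\frac{|e_c(\hat V_{u+1})|}{\hat\rho_c},\ \max_{v\in[0,\kappa_{u+1}]^S}\frac{|e_c(v)|}{2\kappa_u}\Big\}.$$

**Proposition 2** Conditionally on Step 2, $\sum_c(n\xi_c-\tau)_+\le G$ with probability at least $1-(1-\varepsilon)\alpha$.

Together, the two propositions give the finite-sample theorem.

**Theorem 1** Let $\varepsilon\in(0,1/2]$ and $N\ge7/\varepsilon$.

(a) In every model, with probability at least $1-\alpha$,
$$|\hat\Delta_i-\Delta_i|\le h_i\ \text{ for all }i,\qquad|\hat Q^\mu_c-Q^\mu_c|\le H_{t(c)}\ \text{ for all cells }c\text{ and policies }\mu.$$

(b) For every fixed model and fixed $\varepsilon$, $\mathbb E\max_ih_i=o(N^{-1/2})$.

(c) If the variation is at most $\nu$, then $h_i\le28\kappa_t(\sqrt{\nu TL}+L)/(\varepsilon N)$ for all $i$.

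Part (a) also controls repeated departures from $\pi$. The worst policy that selects from the sets $\Pi_t(s)$ can be found in the step model by backward induction. Its estimated loss from epoch $t$, relative to $\pi$ or to the optimum, is within $2H_t$ of the true worst-case loss.

To state the sharp result, put
$$\Gamma_\varepsilon=\frac1{(1-\varepsilon)^2}\log\frac1{(1-\varepsilon)\alpha},$$
which tends to $\log(1/\alpha)$ as $\varepsilon\downarrow0$.

**Theorem 2** Fix $\alpha$ and let $N\to\infty$ under either of the following conditions.

(i) The model, $\pi$, and $\varepsilon$ are fixed, and the model has bounded variation.

(ii) The quantities $T,\gamma,R_1,\dots,R_T$, and $\nu$ are fixed. The model, $\pi$, and $\varepsilon\in[1/\log N,1/2]$ may depend on $N$. Each model is ordered, has variation at most $\nu$, and satisfies $\log M\le N^{1/5}$.

Then, in probability,
$$\max_i\Big|\frac{Nh_i}{\Lambda_i}-\Gamma_\varepsilon\Big|\to0,\qquad\max_iN|\hat\Delta_i-\Delta_i|\to0,\qquad\max_t|NH_t-2\kappa_t\Gamma_\varepsilon|\to0.$$
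In particular, under (ii) with $\varepsilon=1/\log N$, the ratio $Nh_i/\Lambda_i$ tends to $\log(1/\alpha)$ uniformly in $i$.

Neither the number of comparisons nor the number of policies enters these limits. Even the usual division of $\alpha$ between two tails is absent.

For an interval $C$ for $\Delta_i$, write $\operatorname{rad}(C)=\sup_{z\in C}|z-\Delta_i|$. The intervals above have radius $h_i+|\hat\Delta_i-\Delta_i|$, which is asymptotic to $h_i$ under Theorem 2.

**Theorem 3** Fix $T,S,A,\gamma$, the reward bounds, $\pi$, and a comparison $i$. Consider a randomized, adaptive procedure that learns about the model only through at most $N\ge4$ calls per cell. Suppose that its interval $C$ contains $\Delta_i$ with probability at least $1-\alpha$ in every model of bounded variation. Then, in every such model and for every $x>0$,
$$\mathbb P\Big(\operatorname{rad}(C)<\frac{x\Lambda_i}{N+2(1+x)\sqrt N}\Big)\le\alpha e^x .$$

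The right side is below one for $x<\log(1/\alpha)$. Hence $N\operatorname{rad}(C)/\Lambda_i$ cannot converge in probability to a constant smaller than $\log(1/\alpha)$. Because the bound is nonasymptotic, this conclusion also applies to the growing models of Theorem 2(ii).

## 5 CASE STUDY: A STYLIZED TREATMENT DECISION

The following calculation uses a one-decision treatment problem with two states, 21 treatments, $T=2$, and $\gamma=1$. A healthy patient on treatment $a$ has an adverse event when $\omega$ falls below the risk of that treatment. The event state is absorbing and earns nothing. Otherwise, the patient earns one year less a treatment disutility, followed by 29 terminal years. Thus $R_1=1$, $R_2=29$, $\kappa_1=30$, $M=44$, and $\nu=1$. If the control has no disutility, then $\Lambda_i=30$ in the healthy state.

Take $\alpha=0.05$, $\varepsilon=0.1$, and $N=10^6$. Then $k=14{,}285$, $\ell=119$, $\tau<0.303$, and $\eta<0.046$. By Lemma 3(b) below, every $U_c$ is zero except with probability at most $2Mn2^{-\ell}<10^{-27}$. In that case $G<3.45$, and (4) gives
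$$\max_ih_i<1.7\times10^{-4},\qquad H_1<2.8\times10^{-4}.$$
The optimal first-order radius is about $9.0\times10^{-5}$.

For comparison, suppose that the risks are near 1% and the disutilities are small. A normal interval from $10^6$ independent replications per action then has half-width about $8.3\times10^{-3}$, before any adjustment for multiplicity. The simple structure of this model makes the audited intervals short, but their coverage does not depend on it.

## 6 CONCLUSIONS

When rewards have known bounds and disturbances can be chosen, sets of similar-performing actions can be certified for an entire MDP in finite samples. Their half-widths shrink faster than the square-root rate in every fixed model. Under bounded variation, the best first-order radius of a comparison is $\Lambda_i\log(1/\alpha)/N$, and all comparisons can approach it together.

The results have limits. They do not apply to passively observed transitions. Coverage is at least $1-\alpha$ and need not converge to $1-\alpha$. Encoding a multidimensional disturbance in one number preserves Theorem 1(a) and (b), but usually destroys bounded variation, and $H_t$ may then be uninformative. The lower bound concerns the radius of an interval, rather than the smallest gap that a set can exclude. Two questions remain open: whether one procedure attains the constant exactly in every model of bounded variation, and what the best constant is for the bound over all policies.

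## A PROOF OF ANALYTICAL RESULTS

Two standard inequalities are used for a sum $Y$ of martingale differences. If the $j$th difference lies, given the past, in an interval of length at most a constant $a_j$, then
$$\mathbb P(|Y|>x)\le2\exp\Big(-2x^2\big/\sum_ja_j^2\Big)\tag{5}$$
(Hoeffding 1963; Azuma 1967). If the differences are at most $B$ in absolute value and their conditional variances sum to at most $\sigma^2$, then
$$\mathbb P(|Y|>x)\le2\exp\Big(-\frac{x^2}{2\sigma^2+2Bx/3}\Big)\tag{6}$$
(Freedman 1975). In particular, $|Y|\le\sqrt{2\sigma^2L}+2BL/3$ except with probability $2e^{-L}$.

**Lemma 1** For any two models on the same cells, with hats denoting the second,
$$Q^\mu_{c'}-\hat Q^\mu_{c'}=\sum_cD^\mu(c',c)\,e_c(\hat V^\mu_{t(c)+1}),$$
where $D^\mu$ belongs to the first model. In particular, $\Delta_i-\hat\Delta_i=\sum_cw_{ic}\,e_c(\hat V_{t(c)+1})$.

*Proof.* For a cell in period $u$, subtracting the two Bellman equations gives
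$$Q_c^\mu-\hat Q_c^\mu=e_c(\hat V^\mu_{u+1})+\gamma\int_0^1(V^\mu_{u+1}-\hat V^\mu_{u+1})(f_c(\omega))\,d\omega.$$
Iterate this identity up to period $T$. □

A map of bounded variation has one-sided limits and at most countably many discontinuities. For such a model, let $o_{cj}$ be the supremum of $\delta(X_c(\omega),X_c(\omega'))$ over continuity points in the interior of $I_{cj}$. Then $\sum_jo_{cj}\le\nu$, and all sampled points are almost surely interior continuity points. For other models, set $o_{cj}=1$. Put
$$O_c=\sum_j|I_{cj}|\,o_{cj}^2,\qquad\bar O=\max_cO_c.$$

**Lemma 2** For $x>0$, each of the events $|\hat\Delta_i-\Delta_i|>\kappa_tx$ and $|\hat Q_c-Q_c|>\kappa_{t(c)}x$ has probability at most $2\exp(-kx^2/(T\bar O))$. Also,
$$\mathbb P(|\hat w_{ic}-w_{ic}|>x)\le2\exp(-kx^2/T).$$

*Proof.* By Lemma 1, writing $u=t(c)$,
$$\Delta_i-\hat\Delta_i=\sum_{c,j}w_{ic}\Big[\int_{I_{cj}}y_c(\omega;\hat V_{u+1})\,d\omega-|I_{cj}|\,y_c(\omega_{cj};\hat V_{u+1})\Big].\tag{7}$$
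Reveal the points $\omega_{cj}$ in decreasing order of period. The strata and weights are deterministic, and $\hat V_{u+1}$ depends only on periods after $u$. Hence (7) is a sum of martingale differences.

By (1), the $(c,j)$ term lies, given the past, in an interval of length $|w_{ic}||I_{cj}|\kappa_uo_{cj}$. By (2), the squared lengths sum to at most $2T\kappa_t^2\bar O/k$. Now apply (5). The same argument, with $D$ in place of $w$, handles $\hat Q_c$.

For the last claim, keep the strata, the points, and the transitions. Replace the rewards by one in cell $c$ and zero elsewhere. The true and estimated differences become $w_{ic}$ and $\hat w_{ic}$. All values now lie in $[0,1]$, so the squared lengths in (7) sum to at most $2T/k$. □

*Proof of Proposition 1.* Let $\theta_c=\mathbb E\hat\theta_c$ and $B=\kappa_t/k$, and put
$$\Theta=\sum_cw_{ic}^2\kappa_{t(c)}^2\theta_c,\qquad\hat\Theta=\sum_cw_{ic}^2\kappa_{t(c)}^2\hat\theta_c.$$
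By (2), $\hat\Theta\le W_t$ and the terms of (7) are at most $B$ in absolute value. A variance is half the mean squared difference of two independent copies. By (1), the conditional variances in (7) therefore sum to at most $\Theta/2$. Thus, except with probability $2e^{-L}$,
$$|\hat\Delta_i-\Delta_i|\le\sqrt{\Theta L}+2BL/3 .$$

Next, $\hat\Theta$ is a sum of independent variables in $[0,B^2]$ and has mean $\Theta$. Since $e^{-z}\le1-(1-e^{-1})z$ on $[0,1]$,
$$\mathbb Ee^{-\hat\Theta/B^2}\le e^{-(1-e^{-1})\Theta/B^2}.$$
Markov's inequality gives $\Theta\le1.6(W_t+B^2L)$ except with probability $e^{-L}$. As $\sqrt{1.6}+2/3<2$, the two bounds imply $|\hat\Delta_i-\Delta_i|\le h^0_t$.

By Lemma 2, each weight bound fails with probability at most $2e^{-L}$. The total failure probability is at most $(3M+2M^2)e^{-L}\le\varepsilon\alpha$. □

*Proof of Proposition 2.* Put $\lambda=1-\varepsilon$ and $\varphi=-\log(1-\lambda)-\lambda$. Then $\varphi/\lambda\le2\log(1/\varepsilon)$. For $x\ge-1$,
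$$\lambda x-\log(1+\lambda x)=\lambda^2x^2\int_0^1\frac{q\,dq}{1+q\lambda x}\le\lambda^2x^2\int_0^1\frac{q\,dq}{1-q\lambda}=\varphi x^2,$$
and hence
$$\exp(\lambda x-\varphi x^2)\le1+\lambda x.\tag{8}$$

Condition on Step 2, so that every $\xi_c$ is a constant. For a cell in period $u$, define a function $z_c$ as follows. If the first term in the definition of $\xi_c$ attains the maximum, take
$$z_c=\pm\frac{y_c(\cdot;\hat V_{u+1})-\hat y_c(\cdot;\hat V_{u+1})}{\hat b_c}.$$
Otherwise, for a maximizing $v$, take
$$z_c=\pm\frac{y_c(\cdot;v)-\hat y_c(\cdot;v)}{2\kappa_up_c}.$$
Choose the sign so that $\int z_cp_c=\xi_c$.

In both cases $|z_c|\le1$, by the definition of $\hat b_c$ in the first case and by $p_c\ge1/2$ in the second. Wherever $f_c=\hat f_c$, the function $z_c$ equals $(r_c-\hat r_c)/\hat b_c$ times a constant of absolute value at most one. It follows that
$$\sum_mz_c(\zeta_{cm})+\frac\varphi\lambda\sum_mz_c(\zeta_{cm})^2\le U_c.\tag{9}$$

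Let $\mathscr L=\{c:n\xi_c>\tau\}$. This set and the functions $z_c$ are unknown to the analyst, but they do not depend on the audit. Applying (8) with $x=-z_c(\zeta_{cm})$ and using independence gives
$$\mathbb E\exp\Big(\sum_{c\in\mathscr L}\sum_{m=1}^n\big[\lambda\xi_c-\lambda z_c(\zeta_{cm})-\varphi z_c(\zeta_{cm})^2\big]\Big)\le\prod_{c\in\mathscr L}\big[e^{\lambda\xi_c}(1-\lambda\xi_c)\big]^n\le1 .$$
By Markov's inequality and (9), with probability at least $1-\lambda\alpha$,
$$\sum_{c\in\mathscr L}n\xi_c\le\frac1\lambda\log\frac1{\lambda\alpha}+\sum_{c\in\mathscr L}U_c .$$
Subtract $\tau|\mathscr L|$ from both sides and bound each $U_c-\tau$ by its positive part. □

*Proof of Theorem 1.* (a) The events of Propositions 1 and 2 hold together with probability at least $1-\alpha$. On their intersection, $\max_c|w_{ic}|\hat\rho_c\le\hat\Lambda_i$. Since $n\xi_c\le\tau+(n\xi_c-\tau)_+$ and $\hat\rho_c\le\kappa_{t(c)}$, Lemma 1 and (2) give
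$$n|\hat\Delta_i-\Delta_i|\le\sum_c|w_{ic}|\hat\rho_c\,n\xi_c\le2T\kappa_t\tau+\hat\Lambda_iG .$$
The bound $h_t^0$ holds on the same event.

For any policy $\mu$ and any cell $c'$ in period $t$, we have $D^\mu(c',c)\kappa_{t(c)}\le\kappa_t$ and $\sum_cD^\mu(c',c)\kappa_{t(c)}\le T\kappa_t$. Therefore
$$n|\hat Q^\mu_{c'}-Q^\mu_{c'}|\le2\sum_cD^\mu(c',c)\kappa_{t(c)}\,n\xi_c\le2\kappa_t(T\tau+G).$$

(b) Let $g_c(\omega)\in\mathbb R^{1+S}$ consist of $r_c(\omega)/R_{t(c)}$ and the indicator vector of $f_c(\omega)$. Let $P_k$ be the operator that averages over the strata of $c$. Since $\delta(X_c(\omega),X_c(\omega'))\le\|g_c(\omega)-g_c(\omega')\|$,
$$k\theta_c\le2\|g_c-P_kg_c\|_{L^2}^2 .$$
The right side tends to zero, because $P_k$ is a contraction, the mesh tends to zero, and continuous functions are dense in $L^2$. Hence $\mathbb EW_t=o(1/k)$. As $L$ is fixed, Jensen's inequality gives $\mathbb Eh_t^0=o(k^{-1/2})$ for each $t$.

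(c) The strata are disjoint and $\delta^2\le\delta$, so $\hat\theta_c\le\nu/k^2$. Thus $W_t\le2T\kappa_t^2\nu/k^2$ and $h_t^0\le2\kappa_t(\sqrt{\nu TL}+L)/k$. Finally, $k\ge\varepsilon N/14$. □

The proof of Theorem 2 requires two properties of Step 1.

**Lemma 3** Suppose that the variation is at most $\nu$.

(a) For a fixed model, $k\bar O\to0$ as $k\to\infty$.

(b) For an ordered model, let $\mathscr B_c$ be the union of the strata with $o_{cj}>\nu/\ell$. Then $|\mathscr B_c|\le2^{-\ell}$ and $O_c\le\nu^2/(k\ell)+2^{-\ell}$.

*Proof.* In any partition, fewer than $\ell$ intervals have endpoint distance above $\nu/\ell$. Every such interval is therefore bisected in the next round.

(a) Fix $c$ and $\beta>0$. Let $\mathscr P$ be the finite set of points $p\in(0,1)$ with $\delta(X_c(p-),X_c(p+))\ge\beta/2$.

For large $k$, every stratum with no point of $\mathscr P$ in its interior has $o_{cj}\le\beta$. Otherwise, a subsequence of offending strata would shrink to a point $p$. Those that do not contain $p$ in their interior have oscillation tending to zero. Those that do have limiting oscillation at most $\delta(X_c(p-),X_c(p+))<\beta/2$. Both cases are contradictions.

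For large $k$, every interval of length at most $1/k$ with a point of $\mathscr P$ in its interior has endpoint distance at least $\beta/4>\nu/\ell$. A stratum with such a point in its interior has thus been bisected $\ell$ times. Consequently $kO_c\le\beta\nu+|\mathscr P|2^{-\ell}$. Let $k\to\infty$ and then $\beta\downarrow0$.

(b) In an ordered model, the distance between any two outputs on an interval is at most its endpoint distance. If $o_{cj}>\nu/\ell$, every interval containing $I_{cj}$ has endpoint distance above $\nu/\ell$, so $|I_{cj}|=2^{-\ell}/k$. There are fewer than $\ell\le k$ such strata. The remaining strata contribute at most $(\nu/\ell)\sum_jo_{cj}/k\le\nu^2/(k\ell)$ to $O_c$. □

*Proof of Theorem 2.* Under (ii), $k$ and $n$ are $N^{1-o(1)}$ and $\tau=N^{-1/8+o(1)}$. Lemma 3(b) gives $\bar O\le N^{-3/2+o(1)}$. Call an event *negligible* if its probability is at most $\exp(-N^{1/4-o(1)})$, uniformly in its indices. Since $\log M\le N^{1/5}$, a union of $O(M^2)$ negligible events has probability tending to zero.

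*Estimation errors.* Under (i), Lemmas 2 and 3(a) show that all errors $\hat\Delta_i-\Delta_i$ and $\hat Q_c-Q_c$ are $o_{\mathbb P}(1/N)$. Under (ii), Lemma 2 with $x=\tau/N$ gives the same conclusion uniformly, because its exceptional events are negligible. In both cases, Lemma 2 with $x=k^{-1/4}$ gives $\max_{i,c}|\hat w_{ic}-w_{ic}|\to0$ in probability. Also, $\eta\to0$.

For a cell in period $u$, (1) and (3) give
$$|\hat\rho_c-\rho_c|\le\kappa_u\nu/k+2\|\hat V_{u+1}-V_{u+1}\|_\infty .$$
Since $\Lambda_i\ge R_t/2$, it follows that $\max_i|\hat\Lambda_i/\Lambda_i-1|\to0$ in probability.

*Audit moments.* Write $\mathbb E'$ for expectation given Step 2. We have $p_c\le2$ and $\hat b_c\ge R_u/2$. On $I_{cj}$, we have $|Z_{cm}|\le2o_{cj}$, and a mismatch of next states requires $o_{cj}=1$. Therefore
$$\mathbb E'J_c\le2nO_c,\qquad\mathbb E'Z_{cm}^2\le8O_c,\qquad|\mathbb E'Z_{cm}|\le\frac{2|e_c(0)|}{R_u}+2O_c.\tag{10}$$
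The last bound holds because $\hat\rho_c\,\mathbb E'Z_{cm}$ equals $e_c(0)$ minus the integral of $r_c-\hat r_c$ over the mismatch set. That set has length at most $O_c$.

The variable $e_c(0)/R_u$ is a sum of independent centered terms with ranges at most $|I_{cj}|o_{cj}$. Hence
$$\mathbb E\big(e_c(0)/R_u\big)^2\le O_c/k,\qquad\mathbb P(|e_c(0)|>R_ux)\le2\exp(-2kx^2/O_c).\tag{11}$$

*The audit under (i).* By (10) and (11),
$$\mathbb EU_c\le\sqrt{8nO_c}+2n\sqrt{O_c/k}+\big(4+20\log(1/\varepsilon)\big)nO_c .$$
This tends to zero by Lemma 3(a), since $n/k$ is bounded. As $M$ is fixed, $\sum_c(U_c-\tau)_+\to0$ in probability.

*The audit under (ii).* An audit point of cell $c$ falls in $\mathscr B_c$ with probability at most $2n2^{-\ell}$, which is negligible. If none does and $\ell>\nu$, then $J_c=0$ and $Z_{cm}=Z'_{cm}$, where $Z'_{cm}=Z_{cm}\mathbf 1(\zeta_{cm}\notin\mathscr B_c)$.

By (11), the event $n|e_c(0)|/R_u>\tau/16$ is negligible. Outside it, (10) and the bound $|Z_{cm}|\le1$ give, for large $N$,
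$$n|\mathbb E'Z'_{cm}|\le\tau/8+2nO_c+2n2^{-\ell}\le\tau/4 .$$
Furthermore,
$$|Z'_{cm}|\le2\nu/\ell=N^{-1/2+o(1)},\qquad n\,\mathbb E'(Z'_{cm})^2\le N^{-1/2+o(1)}.$$
Apply (6), conditionally on Step 2, to the centered sums of $Z'_{cm}$ and of $(Z'_{cm})^2$. Outside negligible events,
$$\Big|\sum_mZ'_{cm}\Big|\le\frac\tau2,\qquad\sum_m(Z'_{cm})^2\le\frac{\tau}{4\log(1/\varepsilon)}.$$
Thus, with probability tending to one, $U_c\le\tau$ in every cell.

*Conclusion.* In both cases, $G-(1-\varepsilon)\Gamma_\varepsilon\to0$ in probability. Also, $N/n-(1-\varepsilon)^{-1}\to0$ and $\tau\to0$. This proves the stated limits for $H_t$ and for the second term of the minimum in (4). That term is the smaller one for all $i$ with probability tending to one, because $Nh_t^0\ge28\kappa_tL$, whereas $\Lambda_i\Gamma_\varepsilon\le4\kappa_tL$. □

*Proof of Theorem 3.* Fix a model of bounded variation, and put $N'=N+2(1+x)\sqrt N$. It suffices to show that $\mathbb P(\operatorname{rad}(C)\le d)\le\alpha e^x$ for every $d<x\Lambda_i/N'$.

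Choose a cell $c$, in period $u$, with $|w_{ic}|\rho_c=\Lambda_i$. Let
$$b_+=\overline y_u-y_c(\cdot;V_{u+1}),\qquad b_-=y_c(\cdot;V_{u+1})-\underline y_u.$$
Approximate the set $\{b_+\ge b_-\}$ in measure by a finite union $\Omega_+$ of dyadic intervals, and let $\Omega_-$ be its complement. Put $\rho_\pm=\int_{\Omega_\pm}b_\pm$ and $\bar\rho=\rho_++\rho_-$. A sufficiently close approximation gives $d<x|w_{ic}|\bar\rho/N'$.

Retain the signs $\sigma$ with $\rho_\sigma\ge\bar\rho/\sqrt N$. At least one is retained because $N\ge4$. The sum $\rho'$ of the retained $\rho_\sigma$ satisfies $(1-N^{-1/2})\bar\rho\le\rho'\le\bar\rho$. For a retained sign, set $q_\sigma=x\rho'/(N\rho_\sigma)\le x/\sqrt N$. Since $1-e^{-q}\ge q/(1+q)$,
$$|w_{ic}|\rho_\sigma(1-e^{-q_\sigma})\ge\frac{x|w_{ic}|\bar\rho}{N}\cdot\frac{1-N^{-1/2}}{1+xN^{-1/2}}\ge\frac{x|w_{ic}|\bar\rho}{N'}>d.\tag{12}$$

Now construct a random alternative model. For large $m$, divide $\Omega_\sigma$ into intervals of length $2^{-m}$. Mark each independently with probability $1-e^{-q_\sigma}$, and let $F$ be the union of the marked intervals. On $F$, change the output of cell $c$ as follows.

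- If $\sigma=+$, return reward $R_u$ and a state that maximizes $V_{u+1}$.
- If $\sigma=-$, return reward $0$ and a state that minimizes $V_{u+1}$.

Every resulting model has bounded variation. The weight $w_{ic}$ depends only on periods before $u$, so it is unchanged. By Lemma 1, the new parameter $\Delta_i^F$ satisfies
$$|\Delta_i^F-\Delta_i|=|w_{ic}|\int_Fb_\sigma .$$
The integral has mean $\rho_\sigma(1-e^{-q_\sigma})$ and variance at most $\kappa_u^22^{-m}$. By (12), $\mathbb P(|\Delta_i^F-\Delta_i|>d)\to1$ as $m\to\infty$.

Run the procedure on both models with the same internal randomness, independent of the marks. In the original run, let $E$ be the event $\operatorname{rad}(C)\le d$, and let $N_\sigma$ count the calls to cell $c$ in $\Omega_\sigma$. Given that run, these calls all miss $F$ with probability at least $e^{-q_\sigma N_\sigma}$. When they do, the two runs coincide. If, in addition, $E$ occurs and $|\Delta_i^F-\Delta_i|>d$, the interval misses $\Delta_i^F$.

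The procedure is valid for each $F$. Averaging over $F$ and letting $m\to\infty$ therefore gives
$$\alpha\ge\mathbb E\big[\mathbf 1_Ee^{-q_\sigma N_\sigma}\big]$$
for each retained sign. Average these inequalities with weights $\rho_\sigma/\rho'$. By convexity and $N_++N_-\le N$,
$$\alpha\ge\mathbb E\Big[\mathbf 1_E\exp\Big(-\frac xN\sum_\sigma N_\sigma\Big)\Big]\ge e^{-x}\,\mathbb P(E).\qquad\square$$
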